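# The Oracle Complexity of Gradient Regularization: Central Differences and Momentum Lookahead Attain the Optimal Exponent 14/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient regularization replaces a loss $\mathcal L$ by $F=\mathcal L+\lambda\|\nabla\mathcal L\|$. Central-difference Momentum Lookahead Regularization (CMLR) comes with the guarantee $\liminf\mathbb E\|\nabla F\|^2=O(\lambda)$, which has an error floor and no rate. Under the same smoothness and noise assumptions, we determine the optimal convergence exponent for every fixed $\lambda>0$. A projected, warm-started variant of CMLR finds an $\varepsilon$-stationary point of $F$, in the Moreau envelope sense, with $O(\varepsilon^{-14/3})$ stochastic gradients and no floor. Conversely, every randomized algorithm needs $\varepsilon^{-14/3+o(1)}$ stochastic gradients. The upper bound improves on the $\varepsilon^{-6}$ rate of nonconvex–concave minimax methods and the $\varepsilon^{-5}$ rate of variance-reduced prox-linear methods, both of which require second-order oracles on this problem. In the original criterion, our method has limiting error at most $\lambda^2L_1^2$, where $L_1$ is the smoothness constant, and no algorithm can guarantee less.

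## 1 Introduction

Penalizing the gradient norm is a common way to steer training toward flat regions. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) can be read as a finite-difference implementation of this penalty (Zhao et al., 2022; Karakida et al., 2023). The CMLR paper (Anonymous) combines symmetric gradient probes, a momentum estimate of the probe direction, and Lookahead averaging (M. Zhang et al., 2019). Its main result, Theorem 4.1 there, states that the iterates satisfy

$$\liminf_{s\to\infty}\mathbb E\|\nabla F(\hat y_s)\|^2=O(\lambda),\qquad F=\mathcal L+\lambda\|\nabla\mathcal L\|. \tag{1}$$

The penalty changes the gradient by at most $\lambda L_1$, so (1) is too coarse to detect its effect. This leaves open how many stochastic gradients it takes to reach stationarity of $F$ when $\lambda$ is held fixed.

The answer comes from a feature that general composite problems lack: the map inside the norm is itself a gradient. Descent on $\mathcal L$ reduces $\|\nabla\mathcal L\|$ to $\delta$ at cost $\delta^{-7/2}$. From there, only $\delta/\varepsilon^2$ Lookahead rounds are needed, each of cost $\varepsilon^{-4}$. The costs balance at $\delta=\varepsilon^{4/3}$. We show that this balance is optimal by constructing a loss on which every algorithm must pay one of the two costs.

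Our contributions are the following.

- We give a projected variant of CMLR, called P-CMLR, that reaches $\varepsilon$-stationarity with $O(\varepsilon^{-14/3})$ stochastic gradients (Theorem 4.1).
- We prove a lower bound with the same exponent for all randomized algorithms (Theorem 4.2).
- We identify $\lambda^2L_1^2$ as the best possible right-hand side in a guarantee of the form (1) (Theorem 4.3).

## 2 Background and Related Work

The loss $\mathcal L:\mathbb R^d\to\mathbb R$ has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and $\mathcal L(0)-\inf\mathcal L\le\Delta$. An oracle call returns an unbiased gradient $g(w;\xi)$ with variance at most $\sigma^2$. These are the conditions used for (1), and Appendix A.1 lists them. The constants $L_1,L_2,\Delta,\sigma,\lambda$ are positive and fixed, and $\ell=L_1+\lambda L_2$.

### 2.1 Stationarity of the Regularized Objective

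We have

$$F(w)=\max_{\|v\|\le1}\{\mathcal L(w)+\lambda\langle v,\nabla\mathcal L(w)\rangle\}. \tag{2}$$

Thus $F$ is a maximum of $\ell$-smooth functions and is $\ell$-weakly convex. We use the standard measure for this class, the gradient norm of the Moreau envelope (Davis & Drusvyatskiy, 2019):

$$p(w)=\arg\min_y\{F(y)+\ell\|y-w\|^2\},\qquad \mathcal G(w)=2\ell\|w-p(w)\|.$$

Optimality gives $2\ell(w-p(w))\in\partial F(p(w))$. Hence $\mathcal G(w)\le\varepsilon$ places $w$ within $\varepsilon/(2\ell)$ of a point where $F$ has a subgradient of norm at most $\varepsilon$.

### 2.2 Error Floors of SAM

Si & Yun (2023) showed that SAM with a constant radius has a nonvanishing error. Khanh et al. (2024) obtain convergence with diminishing radii. Adly & Le (2026) compute exact deterministic floors and remove them by clipping. These results concern stationarity of $\mathcal L$. Passing to $F$ through a bound on $\|\nabla\mathcal L\|$ alone requires accuracy of order $\varepsilon^2$, which costs $\varepsilon^{-7}$ with the method of Cutkosky & Mehta (2020).

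### 2.3 Composite and Minimax Methods

Equation (2) is a nonconvex–concave minimax problem. For that class, SAPD+ has complexity $O(\varepsilon^{-6})$ (X. Zhang et al., 2022), which is optimal among zero-respecting methods (Wu et al., 2026). Applied to (2), it needs stochastic Hessian–vector products. J. Zhang & Xiao (2022) use smoothness of the sampled maps to obtain $O(\varepsilon^{-5})$ map samples and $O(\varepsilon^{-3})$ Jacobian samples, in our unsquared convention. Here their Jacobians are Hessians. To our knowledge, these are the best earlier rates that apply to $F$. Our method needs neither second-order samples nor smoothness of individual samples.

## 3 Methodology

### 3.1 Gradient Regularization as a Local Game

Within distance $\rho$ of a slow weight $w$, the gradient norm is approximated to order $\rho^2$ by

$$\|\nabla\mathcal L(w)+\rho\nabla^2\mathcal L(w)s\|=\max_{\|v\|\le1}\langle v,\nabla\mathcal L(w)+\rho\nabla^2\mathcal L(w)s\rangle,\qquad\|s\|\le1 .$$

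Two symmetric probes supply both gradients of this bilinear game. Their average estimates the gradient in $v$, and half their difference estimates the gradient in $s$. We solve the game by projected stochastic descent–ascent with averaging (Nemirovski et al., 2009).

### 3.2 Momentum Lookahead Mechanism

Algorithm 1 keeps the update direction $d_k$ of CMLR. It draws a fresh sample at each inner step, accumulates unnormalized gradients in $v_k$, confines the fast weights to a ball, and averages them. The warm start is the extrapolated momentum method of Cutkosky & Mehta (2020), which builds on Arnold et al. (2019). Below, $\Pi$ is projection onto the unit ball, and $0/\|0\|=0$.

**Algorithm 1 (P-CMLR).**

1. Set $x_0=0$, and let $m_0$ be the average of $\lceil1/\beta\rceil$ stochastic gradients at $x_0$. For $j=1,\dots,n_0$, set
$$x_j=x_{j-1}-\eta_0\frac{m_{j-1}}{\|m_{j-1}\|},\qquad m_j=(1-\beta)m_{j-1}+\beta\, g\Big(x_j+\tfrac{1-\beta}{\beta}(x_j-x_{j-1});\xi_j\Big).$$
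Choose $w_0$ uniformly from $x_0,\dots,x_{n_0-1}$.
2. For $t=0,\dots,T-1$, set $s_0=v_0=0$. For $k=0,\dots,K-1$, compute
$$w_{t,k}=w_t+\rho s_k,\qquad g_k^\pm=g(w_{t,k}\pm\rho v_k;\xi_{t,k}),\qquad d_k=\tfrac{\rho+\lambda}{2\rho}g_k^++\tfrac{\rho-\lambda}{2\rho}g_k^-,$$
$$s_{k+1}=\Pi\big(s_k-\tfrac{\eta\rho}{\lambda}d_k\big),\qquad v_{k+1}=\Pi\big(v_k+\tfrac\eta2(g_k^++g_k^-)\big).$$
End the round with $w_{t+1}=\frac1K\sum_{k<K}w_{t,k}$.
3. Return $\hat w$, chosen uniformly from $w_0,\dots,w_{T-1}$.

For target accuracy $\varepsilon$, we set

$$\delta=\frac{(\Delta^2L_2)^{1/9}\varepsilon^{4/3}}{(\lambda\ell)^{2/3}},\qquad \rho=\frac{\varepsilon}{320\ell},\qquad \nu=\frac{\ell\rho^2}{\lambda},\qquad S=\sigma+2L_1\rho,$$

$$\beta=\Big(\frac{\delta}{16\sigma}\Big)^2,\quad \eta_0=\beta\sqrt{\frac{\delta}{4L_2}},\quad n_0=\Big\lceil\frac{4\Delta}{\eta_0\delta}\Big\rceil,\quad T=\Big\lceil\frac\delta\nu\Big\rceil,\quad K=\Big\lceil\frac{16S^2}{\nu^2}\Big\rceil,\quad \eta=\frac1{S\sqrt K}.$$

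## 4 Convergence Analysis

We state the results here and prove them in Appendices A–C. "Sufficiently small" refers to a threshold depending only on $L_1,L_2,\Delta,\sigma,\lambda$.

### 4.1 Convergence for General Non-Convex Objectives

**Theorem 4.1 (Floor-free convergence of P-CMLR).** *Under Assumptions A.1–A.3, for sufficiently small $\varepsilon$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal G(\hat w)\le\varepsilon,\qquad \mathbb E\|\nabla\mathcal L(\hat w)\|\le60\delta=O(\varepsilon^{4/3}).$$

*For an absolute constant $C$, its number of oracle calls is at most*

$$C\,\sigma^2(\Delta^2L_2)^{1/9}(\lambda\ell)^{7/3}\,\varepsilon^{-14/3}.$$

The bound does not depend on the dimension. The probe radius shrinks with $\varepsilon$, while the regularization strength stays fixed.

### 4.2 Optimality of the Exponent

**Theorem 4.2 (Lower bound).** *There is $C=C(L_1,L_2,\Delta,\sigma,\lambda)$ such that the following holds for sufficiently small $\varepsilon$. For every randomized algorithm making at most*

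$$\varepsilon^{-14/3}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big)$$

*oracle calls, there are a dimension, a loss and an oracle satisfying Assumptions A.1–A.3 on which its output has $\mathbb E\,\mathcal G(\hat w)>\varepsilon$. This remains true if samples are reused on any schedule fixed in advance.*

The last sentence covers the mini-batch reuse of CMLR. The hard loss contains two chains of hidden directions. Up to subpolynomial factors, one has $\varepsilon^{-2}$ links costing $\varepsilon^{-8/3}$ calls each. The other has $\varepsilon^{-2/3}$ links costing $\varepsilon^{-4}$ calls each. Stationarity of $F$ requires finishing at least one of them.

### 4.3 The Exact Floor in the Original Criterion

**Theorem 4.3 (Optimal floor).** *Under Assumptions A.1–A.3, the output $\hat w_\varepsilon$ of Algorithm 1 satisfies*

$$\limsup_{\varepsilon\to0}\ \mathbb E\max_{\zeta\in\partial F(\hat w_\varepsilon)}\|\zeta\|^2\le\lambda^2L_1^2 .$$

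*Conversely, suppose an algorithm produces points $y_1,y_2,\dots$, each after finitely many calls. Then on some instance satisfying the assumptions, almost surely $F$ is differentiable at every $y_s$ and $\|\nabla F(y_s)\|^2\ge\lambda^2L_1^2$.*

So the $O(\lambda)$ in (1) can be replaced by $\lambda^2L_1^2$ and by nothing smaller. This residual comes from the kink of $F$ at critical points of $\mathcal L$, which is why a floor-free theorem needs a measure such as $\mathcal G$.

## 5 Conclusion

Finding stationary points of the gradient-regularized objective has stochastic gradient complexity $\varepsilon^{-14/3+o(1)}$, and central differences with momentum and Lookahead averaging attain this exponent. A subpolynomial factor separates our two bounds. The upper bound concerns the modified algorithm, and we make no claim about its test accuracy.

## References

S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

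Anonymous. Towards robust gradient regularization with central-difference and momentum lookahead. Manuscript under review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

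R. Karakida, T. Takase, T. Hayase, and K. Osawa. Understanding gradient regularization in deep learning: Efficient finite-difference computation and implicit bias. *ICML*, 2023.

P. D. Khanh, H.-C. Luong, B. Mordukhovich, and D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. *NeurIPS*, 2024.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.

Q. Wu, Z. Gu, and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Mathematical Programming*, 2022.

M. Zhang, J. Lucas, J. Ba, and G. Hinton. Lookahead optimizer: k steps forward, 1 step back. *NeurIPS*, 2019.

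X. Zhang, N. S. Aybat, and M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.

Y. Zhao, H. Zhang, and X. Hu. Penalizing gradient norm for efficiently improving generalization in deep learning. *ICML*, 2022.

## A Detailed Convergence Analysis for P-CMLR

### A.1 Necessary Assumptions

**Assumption A.1.** $\nabla\mathcal L$ is $L_1$-Lipschitz, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

**Assumption A.2.** Samples are independent, $\mathbb E g(w;\xi)=\nabla\mathcal L(w)$, and $\mathbb E\|g(w;\xi)-\nabla\mathcal L(w)\|^2\le\sigma^2$.

**Assumption A.3.** $\nabla^2\mathcal L$ is $L_2$-Lipschitz in operator norm.

We have $\nu\asymp\varepsilon^2$, $\delta\asymp\varepsilon^{4/3}$, $\eta_0\asymp\delta^{5/2}$, $T\asymp\varepsilon^{-2/3}$ and $K\asymp\varepsilon^{-4}$. So for sufficiently small $\varepsilon$,

$$\beta\le1,\quad L_1\eta_0\le\delta/2,\quad \eta_0\delta\le\Delta,\quad \nu\le\delta\le\ell\rho/8,\quad K\ge4T,\quad S\le2\sigma .$$

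In particular $T\le2\delta/\nu\le\lambda/(4\rho)$, which gives

$$\rho\le\lambda,\qquad 2/K+2\rho/\lambda\le1/T. \tag{3}$$

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and

$$\Gamma(w)=\|\nabla\mathcal L(w)\|-\min_{\|s\|\le1}\|\nabla\mathcal L(w)+\rho\nabla^2\mathcal L(w)s\|\ \ge0 .$$

### A.2 Proofs of the Descent Lemmas

The first lemma follows the argument of Cutkosky & Mehta (2020).

**Lemma A.4 (Warm start).** *$\mathbb E\|\nabla\mathcal L(w_0)\|\le\delta$ and $\mathbb E\|\nabla\mathcal L(w_0)\|^4\le100L_1^2\Delta^2$.*

*Proof.* Let $z_j$ be the extrapolated query point and $e_j=m_j-\nabla\mathcal L(x_j)$. Then

$$e_j=(1-\beta)e_{j-1}+\beta\big(g(z_j;\xi_j)-\nabla\mathcal L(z_j)\big)+r_j,$$

where $r_j=(1-\beta)\nabla\mathcal L(x_{j-1})+\beta\nabla\mathcal L(z_j)-\nabla\mathcal L(x_j)$. Since $(1-\beta)x_{j-1}+\beta z_j=x_j$, the linear Taylor terms at $x_j$ cancel, and $\|r_j\|\le L_2\eta_0^2/(2\beta)$. Unrolling and using orthogonality of martingale differences gives

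$$\|e_j\|_{L^2}\le2\sigma\sqrt\beta+\frac{L_2\eta_0^2}{2\beta^2}=\frac\delta4 .$$

Smoothness gives

$$\mathcal L(x_{j+1})\le\mathcal L(x_j)-\eta_0\|\nabla\mathcal L(x_j)\|+2\eta_0\|e_j\|+L_1\eta_0^2/2 .$$

Summing yields $\mathbb E\|\nabla\mathcal L(w_0)\|\le\Delta/(n_0\eta_0)+3\delta/4\le\delta$. Dropping the negative term instead yields

$$\|\mathcal L(x_j)-\inf\mathcal L\|_{L^2}\le\Delta+\tfrac34n_0\eta_0\delta\le5\Delta .$$

The second claim follows from $\|\nabla\mathcal L\|^2\le2L_1(\mathcal L-\inf\mathcal L)$. ∎

**Lemma A.5 (Stationarity certificate).** *$\mathcal G(w)\le2\ell\rho+4\|\nabla\mathcal L(w)\|+4\lambda\Gamma(w)/\rho$.*

*Proof.* Put $g=\nabla\mathcal L(w)$ and $M(y)=\langle g,y\rangle+\lambda\|g+\nabla^2\mathcal L(w)y\|-\lambda\|g\|$. This function is convex, $M(0)=0$, and $|F(w+y)-F(w)-M(y)|\le\ell\|y\|^2/2$.

Let $y=p(w)-w$, so that $\mathcal G(w)=2\ell\|y\|$. The claim is immediate if $\|y\|\le\rho$. Otherwise, $F(w+y)+\ell\|y\|^2\le F(w)$ and convexity give

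$$-\frac\ell2\|y\|^2\ge M(y)\ge\frac{\|y\|}{\rho}M\Big(\frac{\rho y}{\|y\|}\Big)\ge-\|y\|\Big(\|g\|+\frac{\lambda\Gamma(w)}\rho\Big).$$

Dividing by $\|y\|$ proves the claim. ∎

**Lemma A.6 (One Lookahead round).**

$$\mathbb E\big[\|\nabla\mathcal L(w_{t+1})\|\,\big|\,w_t\big]\le(1+1/T)\|\nabla\mathcal L(w_t)\|-\Gamma(w_t)+10\nu .$$

*Proof.* Condition on $w_t$. Let $\mathbb E_k$ denote expectation given the history before inner step $k$.

Consider any recursion $u_{k+1}=\Pi(u_k+\eta c_k)$ with $u_0=0$ and $\mathbb E_k\|c_k-c\|^2\le S^2$ for a fixed vector $c$. For $\|u\|\le1$, the projection inequality and Young's inequality give

$$\langle c_k,u-u_k\rangle\le\frac{\|u-u_k\|^2-\|u-u_{k+1}\|^2}{2\eta}+\frac\eta2\|c_k-c\|^2+\langle c,u_{k+1}-u_k\rangle .$$

The first and last terms telescope. Also $\mathbb E\|\sum_k(c_k-\mathbb E_kc_k)\|\le S\sqrt K$ and $\mathbb E\langle c_k-\mathbb E_kc_k,u_k\rangle=0$. Hence

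$$\mathbb E\max_{\|u\|\le1}\frac1K\sum_{k<K}\langle\mathbb E_kc_k,u-u_k\rangle\le\frac{2S}{\sqrt K}+\frac{\|c\|}K\le\frac\nu2+\frac{\|c\|}K. \tag{4}$$

Now put $g=\nabla\mathcal L(w_t)$, $A=\rho\nabla^2\mathcal L(w_t)$, and

$$a_k=\frac{g_k^++g_k^-}2,\qquad b_k=\frac\rho\lambda d_k=\frac{g_k^+-g_k^-}2+\frac\rho\lambda a_k .$$

Both probes lie within $2\rho$ of $w_t$, so $\mathbb E_k\|g_k^\pm-g\|^2\le S^2$. In each of $a_k$ and $b_k$, the absolute values of the coefficients of $g_k^\pm$ sum to one, because $\rho\le\lambda$. Thus (4) applies to $v_k$ with $(c_k,c)=(a_k,g)$, and to $s_k$ with $(c_k,c)=(-b_k,-\rho g/\lambda)$.

Taylor's theorem gives $\|\mathbb E_kg_k^\pm-g-A(s_k\pm v_k)\|\le2L_2\rho^2$. Since $\nu=(L_2+L_1/\lambda)\rho^2$,

$$\|\mathbb E_ka_k-g-As_k\|\le2\nu,\qquad \|\mathbb E_kb_k-Av_k\|\le2\nu+\rho\|g\|/\lambda. \tag{5}$$

By symmetry of $A$,

$$\langle g+As_k,v-v_k\rangle+\langle Av_k,s_k-s\rangle=\langle g+As_k,v\rangle-\langle v_k,g+As\rangle .$$

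Average over $k$ and maximize over $s,v$ in the unit ball. With $\bar s=\frac1K\sum_ks_k$, the right side is at least $\|g+A\bar s\|-\|g\|+\Gamma(w_t)$. By (4) and (5), the left side has expectation at most $9\nu+(2/K+2\rho/\lambda)\|g\|$. Finally, $\|\nabla\mathcal L(w_{t+1})\|\le\|g+A\bar s\|+\nu/2$. Apply (3). ∎

### A.3 Proof of the Main Convergence Theorem

*Proof of Theorem 4.1.* Lemmas A.4 and A.6 give, for $t\le T$,

$$\mathbb E\|\nabla\mathcal L(w_t)\|\le e(\delta+10T\nu)\le60\delta .$$

Summing Lemma A.6 then gives $\sum_{t<T}\mathbb E\Gamma(w_t)\le61\delta+10T\nu\le71T\nu$. By Lemma A.5,

$$\mathbb E\,\mathcal G(\hat w)\le2\ell\rho+240\delta+284\ell\rho\le316\ell\rho\le\varepsilon .$$

For sufficiently small $\varepsilon$, the number of calls is

$$\lceil1/\beta\rceil+n_0+2TK=O\Big(\frac{\sigma^2\Delta\sqrt{L_2}}{\delta^{7/2}}+\frac{\sigma^2\delta(\lambda\ell)^3}{\varepsilon^6}\Big).$$

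Both terms equal $\sigma^2(\Delta^2L_2)^{1/9}(\lambda\ell)^{7/3}\varepsilon^{-14/3}$. ∎

## B Detailed Derivation of the Lower Bound

We use the framework of zero-chains, random rotations and Bernoulli oracles from Carmon et al. (2020) and Arjevani et al. (2023). Their hard functions keep $\|\nabla\mathcal L\|$ large. We must keep the *slope* of $\|\nabla\mathcal L\|$ large, which calls for a different function.

Notation in this appendix is local. Let $m$ be a large integer and set

$$B=4^m,\qquad R=2^{m^2},\qquad\text{so that } B^m=R^2 .$$

The symbol $Q$ stands for $C^m$, where $C\ge1$ depends only on the five problem constants and may change between occurrences. Fixed powers of $B$ are absorbed in $Q$, and $Q/R\to0$. Higher derivatives are measured in operator norm.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Call $f$ a *chain* if, for every $i\ge0$, whenever $|x_j|\le\frac14$ for all $j>i$, setting the coordinates $j>i+1$ to zero leaves $f(x)$ unchanged.

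### B.1 A Multiscale Chain

**Lemma B.1.** *For $n\le3m$ there is a smooth function $\phi_n=\sum_{k=0}^n\psi_k$ on $\mathbb R^{B^n}$ with these properties.*

- *(a) $\|\nabla\phi_n(x)\|\ge1$ if the last coordinate of $x$ has absolute value at most $B^n$.*
- *(b) $\|\nabla^j\psi_k\|\le QB^{k(1-j)}$ for $0\le j\le5$.*
- *(c) Each $\psi_k$ is a chain, and $\partial_i\psi_k(x)=0$ if $|x_i|\ge2B^n$. For $k\ge1$, also $\partial_i\psi_k(x)=0$ if $|x_i|\le\frac14$.*

*Proof.* For $J\ge1$ define the ramp

$$A_J(u)=\int_0^u(1-\chi(2v))\,\chi\big(v/(2J)\big)\,dv .$$

It is nondecreasing, vanishes for $|u|\le\frac14$, has slope $1$ for $\frac12\le|u|\le J$, and has slope $0$ for $|u|\ge2J$. Also $|A_J|\le2J$, and its derivatives of orders 1 to 5 are bounded independently of $J$.

Start with $\phi_0(u)=\alpha_0(u)=\int_0^u\chi(v/2)\,dv$ and $M_0=2$. Split $x\in\mathbb R^{B^{k+1}}$ into consecutive blocks $x^1,\dots,x^B$ of length $B^k$. Let $u_b$ be the last coordinate of $x^b$ divided by $B^k$. Define

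$$\pi_b=\chi(u_b)\prod_{j<b}(1-\chi(u_j)),\qquad (\mathcal T_kf)(x)=\sum_{b=1}^B\pi_b\,f(x^b),$$

$$\alpha_{k+1}=c_kB^k\Big(\sum_{b<B}A_1(u_b)+A_B(u_B)\Big),\qquad \phi_{k+1}=\mathcal T_k\phi_k+\alpha_{k+1},$$

where $c_k=2\|\chi'\|_\infty M_k+1$ and $M_{k+1}=M_k+4c_k$. The weights $\pi_b$ are nonnegative and sum to at most one. By induction $|\phi_k|\le M_kB^k$. The recursion for $M_k$ does not involve $B$, so $M_k,c_k\le Q$ for $k\le3m$. Set $\psi_k=\mathcal T_{n-1}\cdots\mathcal T_k\alpha_k$, with $\psi_n=\alpha_n$.

(a) We show by induction that all partial derivatives of $\phi_k$ are nonnegative, and that one is at least $1$ when the last coordinate is at most $B^k$ in absolute value. This is clear for $k=0$.

The vector $\pi$ is affine in $\chi(u_j)$, and has $\ell_1$ norm at most one when $\chi(u_j)\in\{0,1\}$. Thus $\sum_b|\partial\pi_b/\partial u_j|\le2|\chi'(u_j)|$. Differentiating the weights in the last coordinate of block $j$ therefore contributes at most $c_k-1$ in absolute value. It contributes nothing unless $\frac12<|u_j|<1$, and there the ramp contributes $c_k$. All other terms are nonnegative.

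So all partial derivatives of $\phi_{k+1}$ are nonnegative. One is at least $1$ if some $|u_j|\in[\frac12,1]$, or if $|u_B|\in[\frac12,B]$. In the remaining case with $|u_B|\le B$, every $\chi(u_j)$ is $0$ or $1$, and $|u_B|<\frac12$. The first block with $|u_b|<\frac12$ then has $\pi_b=1$, and the induction hypothesis applies to it.

(b) Fix $k$, put $s=B^{k-2}$, and let $|f|_s=\max_{0\le j\le5}s^j\sup\|\nabla^jf\|$. The definition of $\alpha_k$ gives $|\alpha_k|_s\le QB^k$.

For $l\ge k$, each weight in $\mathcal T_l$ depends on at most $B$ coordinates, and its partial derivatives of order $j$ are $O(B^{-lj})$. So for $1\le j\le5$,

$$\sum_b\|\nabla^j\pi_b\|\le CB^{1+j-lj}\le Cs^{-j},$$

with $C$ absolute. Together with $\sum_b\pi_b\le1$, the Leibniz rule gives $|\mathcal T_lf|_s\le C'|f|_s$, with $C'$ absolute. At most $3m$ operators are applied, so $|\psi_k|_s\le QB^k$. Absorbing $B^{2j}$ in $Q$ proves (b).

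(c) The asserted vanishing of derivatives holds for $\alpha_k$ and for all weights, hence for $\psi_k$. Each $\alpha_k$ is a chain, so it remains to show that $\mathcal T_l$ preserves chains.

Suppose $|x_j|\le\frac14$ for $j>i$, and let block $b$ contain coordinate $i+1$. Then $\chi(u_b)=1$ both before and after truncation. The weights are therefore unchanged, and they vanish beyond block $b$. Earlier blocks are untouched, and the chain property applies within block $b$. ∎

### B.2 Coupling Two Chains

Let $N_x=R^6$ and $N_z=R^2$.

**Lemma B.2.** *There is a smooth $\Lambda$ on $\mathbb R^{N_x}\times\mathbb R^{N_z}$ with these properties.*

- *(i) $|\Lambda|\le QR^6$, and $\|\nabla^j\Lambda\|\le Q$ for $j=1,2,3$.*
- *(ii) If $|x_{N_x}|,|z_{N_z}|\le1$, then $\|\nabla^2\Lambda\,\nabla\Lambda\|\ge1/(QR)$.*
- *(iii) If $|x_j|<1/(4R)$ for $j>i$ and $|z_j|<1/(4R)$ for $j>l$, then $\Lambda$ is unchanged by zeroing $x_j$ for $j>i+1$ and $z_j$ for $j>l+1$.*
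- *(iv) $|\partial\Lambda/\partial z_j|\le Q/R^2$ if $|z_j|\le1/(4R)$.*
- *(v) Each partial derivative vanishes when its own coordinate exceeds, in absolute value, a constant depending on $m$.*

*Proof.* We build a phase $\theta(x)$ so that $\|\nabla\Lambda\|$ can be nearly stationary in $x$ only near the levels $\theta\in\pi\mathbb Z$. On those levels, the second chain supplies a slope in $z$.

*Step 1: the phase.* For $\omega\ge1$ let $u(x)=\omega\phi_{3m}(x/\omega)$. With $Q$ independent of $\omega$, Lemma B.1 gives $\|\nabla u\|\le Q$ and $\|\nabla^ju\|\le Q/\omega$ for $2\le j\le5$. Also $\|\nabla u\|\ge1$ if $|x_{N_x}|\le1$.

Fix a smooth $\zeta$ on $\mathbb R$ with $\zeta(s)=s^{-2}$ for $s\ge1$. Define

$$q=\zeta(\|\nabla u\|^2)\langle\nabla u,\nabla^2u\,\nabla u\rangle,\qquad \theta=u-\tfrac12q\sin^2u .$$

The function $q$ and its first three derivatives are bounded by $Q/\omega$. Differentiating,

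$$\nabla\theta=\nabla u+O(Q|\sin u|/\omega),\qquad \nabla^2\theta=\nabla^2u-q\,\nabla u\nabla u^\top+O(Q|\sin u|/\omega).$$

When $\|\nabla u\|\ge1$, the leading terms of $\langle\nabla\theta,\nabla^2\theta\,\nabla\theta\rangle$ cancel by the choice of $q$. Also $|\sin\theta-\sin u|\le|q|\,|\sin u|/2$. Now fix $\omega=C^m$ with $C$ large enough. Then for $|x_{N_x}|\le1$,

$$\|\nabla\theta\|\ge\tfrac12,\qquad |\langle\nabla\theta,\nabla^2\theta\,\nabla\theta\rangle|\le10^{-4}|\sin\theta|. \tag{6}$$

Everywhere, $|\theta|\le QR^6$ and $\|\nabla^j\theta\|\le Q$ for $j=1,2,3$.

*Step 2: the second chain.* Write $\phi_m=\sum_{k=0}^m\psi_k$. Let $n_k=2R/B^{k/2}$, which is an even integer, and put

$$h(t,z)=\frac1{R^2}\sum_{k=0}^m\frac{\sin(n_kt)}{n_k}\,\psi_k(Rz).$$

For $i+j\le3$, the derivative $\partial_t^i\nabla_z^j$ of the $k$-th term has norm at most

$$QR^{j-2}n_k^{i-1}B^{k(1-j)}\le Q\,(B^{k/2}/R)^{3-i-j}B^{-kj/2}\le Q .$$

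So $h$ and its derivatives up to order three are bounded by $Q$.

At $t\in\pi\mathbb Z$ we have $h_{tt}=0$, $h_z=0$ and $h_{tz}=\nabla\phi_m(Rz)/R$. With $s=|\sin t|$, the distance from $t$ to $\pi\mathbb Z$ is at most $\pi s/2$. Hence for $|z_{N_z}|\le1$,

$$|h_{tt}|\le Qs,\qquad \|h_z\|\le Qs,\qquad \|h_{tz}\|\ge1/R-Qs. \tag{7}$$

*Step 3: the coupling.* Set

$$G(t,z)=2t+\sin t+\kappa h(t,z),\qquad \Lambda(x,z)=G(\theta(x),z).$$

Here $\kappa=C^{-m}$, with $C$ large enough that, in the region of (ii) and with $s=|\sin\theta|$,

$$\tfrac12\le G_t\le4,\qquad |G_{tt}|\ge s/2,\qquad |\langle G_z,G_{tz}\rangle|\,\|\nabla\theta\|^2\le s/256 .$$

Let $E=\frac12\|\nabla\Lambda\|^2=\frac12G_t^2\|\nabla\theta\|^2+\frac12\|G_z\|^2$, so that $\nabla E=\nabla^2\Lambda\nabla\Lambda$. We have

$$\langle\nabla_xE,\nabla\theta\rangle=G_tG_{tt}\|\nabla\theta\|^4+G_t^2\langle\nabla\theta,\nabla^2\theta\nabla\theta\rangle+\langle G_z,G_{tz}\rangle\|\nabla\theta\|^2 .$$

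By (6), its absolute value is at least $s/64-16\cdot10^{-4}s-s/256\ge s/128$. Thus $s\le Q\|\nabla E\|$. By (7),

$$\|\nabla_zE\|=\big\|G_t\|\nabla\theta\|^2G_{tz}+G_{zz}G_z\big\|\ge\frac{\kappa}{8R}-Qs .$$

These two inequalities prove (ii).

Property (i) follows from the chain rule. If $u$ is independent of a coordinate on an open box, so are its derivatives, and so is $\theta$. Properties (iii) and (v) therefore follow from Lemma B.1(c). In (iv), only $\psi_0$ contributes, and its contribution is at most $QR^{-2}n_0^{-1}R\le Q/R^2$. ∎

### B.3 Embedding the Instance

Let $P\in\mathbb R^{d\times(N_x+N_z)}$ have orthonormal columns. Let $\Phi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\Phi''(r)=\min\{r,1\}$ for $r\ge0$. Define

$$\Lambda_P(W)=\chi\Big(\frac{\|W\|}{4D}\Big)\Lambda(P^\top W)+\Phi(\|W\|-D).$$

Call $W$ *unfinished* if $\|W\|\ge D+1$, or if $(x,z)=P^\top W$ has $|x_{N_x}|,|z_{N_z}|\le1$.

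**Lemma B.3.** *For large $m$ there is $D$, independent of $d$ and $P$, such that $\Lambda_P(0)-\inf\Lambda_P\le QR^6$ and the gradient and Hessian of $\Lambda_P$ are $Q$-Lipschitz. Moreover, at every unfinished point $\nabla\Lambda_P\ne0$ and*

$$\big\|R^{-2}\nabla\Lambda_P+\lambda\nabla\|\nabla\Lambda_P\|\big\|\ge\frac1{QR}. \tag{8}$$

*Proof.* Write $r=\|W\|-D$ and, for $W\neq0$, $e=W/\|W\|$. The Hessian of the radial term is

$$\Phi''ee^\top+\frac{\Phi'}{\|W\|}(I-ee^\top).$$

For $D\ge1$ it is bounded and Lipschitz with absolute constants. The first three derivatives of the cutoff are $O(1/D)$. Taking $D\ge R^6$ gives the gap and smoothness bounds.

Let $g$ and $H$ be the gradient and Hessian of the first summand of $\Lambda_P$. By (v), both $\langle\nabla\Lambda(y),y\rangle$ and $\nabla^2\Lambda(y)y$ are bounded uniformly in $y$, for fixed $m$. So for $r\ge0$,

$$\langle g,e\rangle=o(1),\qquad He=o(1).$$

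Here $o(1)$ refers to $D\to\infty$ with $m$ fixed, uniformly in $W$, $P$ and $d$.

Suppose $r\ge1$. Then $\Phi'\ge\frac12$, $\nabla^2\Lambda_Pe=e+o(1)$, and $\langle e,\nabla\Lambda_P\rangle\ge\Phi'/2>0$ for large $D$. Consequently

$$\big\langle e,\nabla\|\nabla\Lambda_P\|\big\rangle\ge\frac{\Phi'/2}{Q+\Phi'}-o(1)\ge\frac1Q .$$

Both terms in (8) have positive radial components, and (8) follows.

Suppose $r<1$. The cutoff equals one near $W$, so $\|Hg\|\ge1/(QR)$ by (ii). For $r\le0$ we have $\nabla^2\Lambda_P\nabla\Lambda_P=Hg$. For $0<r<1$,

$$\nabla^2\Lambda_P\nabla\Lambda_P=Hg+\Phi'\Phi''e+o(1),\qquad\langle Hg,e\rangle=o(1).$$

In both cases $\|\nabla^2\Lambda_P\nabla\Lambda_P\|\ge1/(QR)$ for large $D$, and $0<\|\nabla\Lambda_P\|\le Q$. The left side of (8) is at least $\lambda/(QR)-Q/R^2$. This proves (8), since $R$ outgrows every $C^m$. ∎

### B.4 Proof of the Lower Bound

*Proof of Theorem 4.2.*

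*The loss.* Put $\mathcal L(w)=aR^{-6}\Lambda_P(R^2w)$, where $a=C^{-m}$ with $C$ large. Its initial gap and its two smoothness constants are at most $aQ$. So Assumptions A.1 and A.3 hold.

If $W=R^2w$ is unfinished, then $F$ is differentiable at $w$, and (8) gives

$$\|\nabla F(w)\|=aR^{-2}\big\|R^{-2}\nabla\Lambda_P+\lambda\nabla\|\nabla\Lambda_P\|\big\|\ge2\varepsilon_m,\qquad \varepsilon_m:=C_0^{-m}R^{-3},$$

for a constant $C_0\ge1$. It follows that

$$\mathcal G(w)\ge2\varepsilon_m\quad\text{if }\|W\|\ge4D\text{ or }|x_{N_x}|,|z_{N_z}|\le\tfrac12. \tag{9}$$

Indeed, otherwise $R^2\|p(w)-w\|\le R^2\varepsilon_m/\ell\le\frac12$ for large $m$. Then $R^2p(w)$ is unfinished, and $\mathcal G(w)=\|\nabla F(p(w))\|\ge2\varepsilon_m$, a contradiction.

*The oracle.* Let $P^{i,l}$ keep the first $i$ of the $x$-columns and the first $l$ of the $z$-columns of $P$, and replace the others by zero. Indices are capped at $N_x$ and $N_z$. Write $\Lambda^{i,l}$ for the function defined by the formula for $\Lambda_P$, with $P^{i,l}$ in place of $P$.

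Set $\tau=R^{-2}<1/(4R)$. Given $W$, let $i$ and $l$ be the last indices with $|x_i|>\tau$ and $|z_l|>\tau$, or zero if there are none. A sample is a pair of independent Bernoulli variables $\xi,\xi'$ with means $R^{-8}$ and $R^{-12}$. The oracle returns $aR^{-4}$ times

$$\nabla\Lambda^{i,l}+R^8\xi\,(\nabla\Lambda^{i+1,l}-\nabla\Lambda^{i,l})+R^{12}\xi'\,(\nabla\Lambda^{i+1,l+1}-\nabla\Lambda^{i+1,l}), \tag{10}$$

with all gradients evaluated at $W$.

By (iii), $\Lambda^{i+1,l+1}=\Lambda_P$ near $W$, so the oracle is unbiased. The first difference in (10) has norm at most $Q$. In the second, the arguments of $\Lambda$ differ by at most $\tau$, and the one additional partial derivative is bounded by (iv). Its norm is therefore at most $Q/R^2$. The variance is at most

$$a^2R^{-8}\big(QR^8+QR^{-4}R^{12}\big)\le a^2Q\le\sigma^2,$$

by the choice of $a$. So Assumption A.2 holds.

*Progress of an algorithm.* Suppose the algorithm makes $n\le R^{14}/20$ calls, and treat its output as query $n+1$. Draw $P$ uniformly at random. Among the first $t$ calls, let $I_t$ count those with $\xi=1$ or $\xi'=1$, and let $J_t$ count those with $\xi'=1$. Markov's inequality gives

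$$\Pr(I_n\ge N_x\text{ or }J_n\ge N_z)\le\frac{2nR^{-8}}{R^6}+\frac{nR^{-12}}{R^2}\le0.15 .$$

This uses only the marginal law of each sample, so any fixed schedule of reuse is allowed.

Condition on all samples and on the algorithm's random seed. Consider a simulated run in which call $t$ is answered by (10) with $P^{I_t,J_t}$ in place of $P$. Its query $W_t$ is a function of $P^{I_{t-1},J_{t-1}}$. Given that matrix, each omitted column $P_j$ is uniform on the unit sphere of a subspace of dimension at least $d-N_x-N_z$. Therefore

$$\Pr\big(\|W_t\|<4D,\ |\langle P_j,W_t\rangle|>\tau\big)\le\frac{16D^2}{\tau^2(d-N_x-N_z)} .$$

Choose $d$ so large that, with probability at least $0.9$, none of these events occurs for any $t\le n+1$ and any omitted column.

On that event, the simulated and true runs coincide, by induction on $t$. If $\|W_t\|\ge4D$, the answer does not depend on $P$. Otherwise both runs compute the same indices $i\le I_{t-1}$ and $l\le J_{t-1}$. Every term of (10) with a nonzero coefficient then uses only columns of $P^{I_t,J_t}$, so the answers agree.

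With probability at least $3/4$, the output thus meets the condition in (9). So some fixed $P$ has $\mathbb E\,\mathcal G(\hat w)\ge\frac32\varepsilon_m$.

*Choice of $m$.* Given small $\varepsilon$, take the largest $m$ with $\varepsilon_m\ge\varepsilon$. Then $R^{-3}/Q\le\varepsilon_{m+1}<\varepsilon\le R^{-3}$. Hence $m\le\sqrt{\log_2(1/\varepsilon)}$, and

$$\frac{R^{14}}{20}\ge\frac{\varepsilon^{-14/3}}{Q}\ge\varepsilon^{-14/3}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big).\qquad∎$$

## C Detailed Derivation of the Optimal Floor

*Proof of Theorem 4.3.* By (2), every element of $\partial F(w)$ has norm at most $\|\nabla\mathcal L(w)\|+\lambda L_1$. Hölder's inequality and Lemma A.4 give

$$\mathbb E\|\nabla\mathcal L(w_0)\|^2\le\delta^{2/3}(100L_1^2\Delta^2)^{1/3}\to0 .$$

Also $\|\hat w_\varepsilon-w_0\|\le T\rho=O(\varepsilon^{1/3})$ on every run. Thus $\mathbb E\|\nabla\mathcal L(\hat w_\varepsilon)\|^2\to0$, which proves the first claim.

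For the converse, take $d=1$ and $\mathcal L_a(w)=\frac{L_1}2(w-a)^2$ with $|a|\le\sqrt{2\Delta/L_1}$. Add $\mathcal N(0,\sigma^2)$ noise to the gradient. The laws of finite transcripts under different values of $a$ are mutually absolutely continuous. So $\Pr_a(y_s=a)>0$ only if $a$ is an atom of the law of $y_s$ under $a=0$.

Over all $s$, there are only countably many such atoms. Choose an admissible $a$ outside this set. Almost surely $y_s\ne a$ for every $s$, and then

$$|F'(y_s)|=L_1|y_s-a|+\lambda L_1\ge\lambda L_1 .\qquad∎$$
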